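# An Approximation Scheme for Adversarial Sleeping Bandits with Few Good Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with $N$ actions when an adversary controls both the losses and the set of at most $K$ actions available in each round. The benchmark is the best ranking of the actions. Matching it efficiently would imply an efficient algorithm for learning DNF, so we ask how small a multiplicative loss is possible with polynomial time and a polynomial additive term. The best known ratios are $O(\log K)$ when every round has exactly one zero-loss action, $O(K^2)$ when every round has exactly two, and $N$ otherwise. We show that, for every fixed $Z$ and $\varepsilon>0$, ratio $1+\varepsilon$ is achievable whenever each round has at most $Z$ good actions. The policy uses only bandit feedback, allows the number of good actions to vary, and has an additive term independent of the horizon. This answers three questions of Emamjomeh-Zadeh, Wei, Luo and Kempe (2021). A fully polynomial scheme would imply efficient learning of DNF even for $Z=1$. For unrestricted losses, we reduce the ratio $N$ by an arbitrary constant factor.

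## 1. Introduction

In many sequential decision problems, the options change from one round to the next. Products sell out, advertisers exhaust their budgets, and a query makes only a few documents eligible. No single action is then a meaningful benchmark. The sleeping experts and sleeping bandits models of Kleinberg et al. (2010) therefore compare the learner with a *ranking*, which selects its first available action in every round.

Learning a ranking is statistically easy, since exponential weights over all $N!$ rankings has sublinear regret. The difficulty is computational. Kanade and Steinke (2014) showed that an efficient no-regret algorithm would yield a polynomial-time PAC learner for DNF. Emamjomeh-Zadeh et al. (2021) consequently proposed to allow the learner a multiple of the best ranking's loss. They obtained ratio $N$ in general. For binary losses with exactly one or exactly two zero-loss actions per round, they obtained ratios $O(\log K)$ and $O(K^2)$. These cases describe, for example, a customer who would accept only one or two of the products on offer.

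Their algorithms for the two special cases are different, and they left three questions about this regime.

1. For every constant number $Z$ of zero-loss actions, is some ratio $K^{f(Z)}$ achievable?
2. Can one algorithm handle a number of zero-loss actions that changes, unannounced, between rounds, even within $\{0,1,2\}$?
3. With one zero-loss action and bandit feedback, can the additive term of order $\sqrt T$ be improved?

We answer all three affirmatively with one policy. Its ratio does not depend on $K$ and can be made arbitrarily close to $1$, and its additive term does not depend on $T$.

### 1.1 Overview of Our Model

**Model.** In each round, the learner sees the available actions, selects one, and observes its loss, which lies in $[0,1]$. The reward of an action is one minus its loss. An instance is *$Z$-sparse* if the rewards of the available actions sum to at most $Z$ in every round. For binary losses, this says that at most $Z$ available actions have zero loss.

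**Approximation Analysis.** A policy has ratio $\alpha$ and additive term $\beta$ if its expected loss is at most $\alpha$ times that of every ranking, plus $\beta$. We require both $\beta$ and the time per round to be polynomial in $N$. Without the requirement on $\beta$, one could simply learn each available set separately.

### 1.2 Our Contributions

**A Gated Shortlist Framework.** The policy predicts the winner of each set of at most $d$ actions, without requiring these predictions to be mutually consistent. A greedy procedure selects a shortlist of $d$ available actions. It also gives each excluded action a small *witness set* in which that action is predicted to be unlikely to win. A gating condition then decides whether to explore outside the shortlist. Exploration takes place only when sparsity guarantees enough loss to pay for it.

**An Approximation Scheme for Sparse Instances.** For every $d>Z$, the policy has ratio $(1+\varepsilon)d/(d-Z)$ and additive term $N^d\,\mathrm{poly}(K,d,1/\varepsilon)$ (Theorem 1). Taking $d=O(Z/\varepsilon)$ gives ratio $1+\varepsilon$. Sharing parameters among the predictions reduces the exponent of the additive term from $O(Z/\varepsilon)$ to $O(\sqrt{(Z/\varepsilon)\log(K/\varepsilon)})$ (Theorem 2).

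**A Computational Lower Bound.** Even with full information and exactly one zero-loss action, the dependence on $1/\varepsilon$ cannot be polynomial unless DNF is efficiently learnable (Theorem 3).

**Improvement upon Existing Work.** Table 1 compares our guarantees with those of Emamjomeh-Zadeh et al. (2021). The full-information bounds are in Theorem 4, and the bound for unrestricted losses is in Theorem 5. The latter improves the ratio only by an arbitrarily large constant. We do not resolve their remaining question, whether ratio $\mathrm{poly}(K)$ is achievable for unrestricted losses with a polynomial additive term.

| Zero-loss actions per round | Feedback | Previous ratio | Our ratio | Our additive term |
|---|---|---|---|---|
| One | Full | $O(\log K)$ | $2+\varepsilon$ | $O(N^2/\varepsilon)$ |
| Two | Full | $O(K^2)$ | $3+\varepsilon$ | $O(N^3/\varepsilon)$ |
| One | Bandit | $O(\log K)$, additive term of order $\sqrt T$ | $2+\varepsilon$ | $O(N^2K^4/\varepsilon^6)$ |
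| At most $Z$, varying | Bandit | $N$ | $1+\varepsilon$ | $N^{O(Z/\varepsilon)}$ |
| Unrestricted | Bandit | $N$ | $(1+\varepsilon)N/d$ | $N^{d+3}\,\mathrm{poly}(d,1/\varepsilon)$ |

*Table 1. Summary of results. The fourth row also covers the first three settings.*

### 1.3 Literature Review

**Sleeping actions.** Freund et al. (1997) compare the learner with each action on the rounds in which that action is available. For the ranking benchmark, efficient no-regret algorithms are known with stochastic losses (Kleinberg et al. 2010), with stochastic availability (Kanade et al. 2009), and when actions only disappear (Shayestehmanesh et al. 2019). The closest work to ours is Emamjomeh-Zadeh et al. (2021). From it we take the idea of running separate learners on small groups of actions. Their algorithm for one zero-loss action combines pairwise learners through a tournament.

**Stable committees.** Cheng et al. (2020) construct lotteries over committees that no outside candidate is likely to beat. Our shortlist plays a similar role. It is built from local predictions that need not come from any distribution over rankings.

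**Bandit and regression techniques.** We use importance weighting (Auer et al. 2002), online gradient descent (Zinkevich 2003), and the removal of low-probability actions (Allenberg et al. 2006). Exploring only when the prediction is uncertain appears in bandit multiclass classification (Beygelzimer et al. 2019, van der Hoeven 2020). Theorem 2 combines polynomial approximation, as used for agnostic learning by Kalai et al. (2008), with the reduction from constrained to unconstrained online learning of Cutkosky and Orabona (2018).

## 2. Model Description

There are $N\ge2$ actions, indexed by $[N]$, and a known bound $K$ with $2\le K\le N$. In round $t=1,\dots,T$, the adversary chooses a nonempty set $A_t\subseteq[N]$ with $|A_t|\le K$ and a loss vector $\ell_t\in[0,1]^{A_t}$. These choices may depend on all previous rounds. The learner sees $A_t$ and selects $a_t\in A_t$. It then observes $\ell_t(a_t)$ under *bandit feedback*, or all of $\ell_t$ under *full information*. Write $r_t=1-\ell_t$.

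**Assumption 1.** For some integer $Z\ge1$, every round satisfies $\sum_{a\in A_t}r_t(a)\le Z$.

For a ranking $\pi$ of $[N]$ and a nonempty set $A$, let $\pi(A)$ be the first element of $A$ in $\pi$. Rankings have the property

$$
\pi(A)\in U\subseteq A\quad\Longrightarrow\quad \pi(U)=\pi(A). \tag{1}
$$

**Approximation Ratio.** Let $L=\sum_t\ell_t(a_t)$ and $L_\pi=\sum_t\ell_t(\pi(A_t))$. A policy is *$(\alpha,\beta)$-approximate* on a class of instances if

$$
\mathbb E[L]\le\alpha\,\mathbb E[L_\pi]+\beta
$$

for every horizon, every adversary in the class, and every fixed ranking $\pi$. Against an oblivious adversary, $\pi$ may be taken to be the best ranking in hindsight. Running times count arithmetic operations, table accesses, and draws of random numbers. Throughout, $\varepsilon\in(0,1]$ and $d\ge2$ is an integer.

## 3. Approximation Ratio Upper & Lower Bounds for Sparse Instances

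Section 3.1 explains the design of the policy, and Section 3.2 defines it and proves the key lemma. Sections 3.3 and 3.4 instantiate it with two predictors. The lower bound follows the second instantiation.

### 3.1 Overview of Algorithmic Intuitions

**Small Sets as a Tractable Surrogate.** For a set $U$ of at most $d$ actions, predicting $\pi(U)$ is an ordinary experts problem, and there are at most $N^d$ such sets. A natural policy therefore picks a shortlist $U\subseteq A_t$ and follows the prediction for $U$.

**Why a Shortlist Alone Is Not Enough.** Such a policy competes with $\pi(U)$, which may be much worse than $\pi(A_t)$.

**Example 1.** Let $d=2$. Suppose that actions $1,2,3$ are always available and have losses $1,1,0$. If the shortlist is $\{1,2\}$, its two members are equally good, so learning the better one gives no reason to change the shortlist. A policy that keeps it loses $T$, whereas a ranking that starts with action $3$ loses nothing.

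**Crediting Excluded Actions.** We therefore credit the reward of each excluded action $a$ to the prediction for a witness set $C(a)\ni a$. By (1), an excluded $\pi(A_t)$ wins its witness set, so the benchmark collects its reward in full.

The learner also collects credits, which do not correspond to rewards it actually receives. Suppose that every excluded action has predicted probability at most $\theta$ in its witness set, and every member has probability about $\theta$ or more in the shortlist. If the excluded actions have total reward $z\le Z$, the learner's credits are at most $\theta z$. Its loss on the shortlist is at least about $\theta(d-Z+z)$. The credits are therefore at most about a $Z/d$ fraction of its loss, however many actions are available.

**From Shortlists to Gated Shortlists.** Under bandit feedback, estimating the credits requires exploration, and a fixed exploration rate incurs a cost that grows with $T$. The same quantity $\theta$ resolves this problem. If $\theta$ is large, the learner's expected loss is of order at least $\theta$, so it can afford to explore at a rate proportional to $\theta$. If $\theta$ is very small, it can skip exploration and give every excluded action an optimistic credit whenever a loss occurs.

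### 3.2 Formal Introduction of the Gated Shortlist Framework

Let $\mathcal U$ be the family of nonempty subsets of $[N]$ of size at most $d$, so that $|\mathcal U|\le N^d$. We use vectors indexed by pairs $(U,a)$ with $a\in U\in\mathcal U$. Let $\mathbf 1_{U,a}$ denote a unit vector, and represent a ranking by $e^\pi(U,a)=\mathbb I(a=\pi(U))$. Set

$$
\delta=\frac{\varepsilon}{10d},\qquad \tau=\frac{\delta^2}{Kd},\qquad V=\frac{4K^4d^2}{\delta^5},\qquad \eta=\frac\delta V. \tag{2}
$$

In round $t$, a *local predictor* supplies on request a probability distribution $P_t(U,\cdot)$ on any $U\in\mathcal U$. It then receives a feedback vector $g_t$. We say that it has *overhead* $B$ if, for every feedback sequence and every ranking $\pi$,

$$
\sum_t\langle g_t,P_t-e^\pi\rangle\le B+\eta\sum_t\bigl(\|g_t\|_1+\|g_t\|_1^2\bigr). \tag{3}
$$

We omit the subscript $t$ from quantities other than $a_t$ when discussing a single round.

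> **Algorithm 1. Greedy Shortlist** (input: available set $A$, predictions $P$, tolerance $\kappa\ge0$)
>
> 1. For each $a\in A$, set the priority $\varphi(a)=1$ and the witness set $C(a)=\{a\}$.
> 2. Let $U$ consist of the $\min\{d,|A|\}$ actions of highest priority, breaking ties by index.
> 3. If some $b\in U$ has $P(U,b)<\varphi(b)-\kappa$, set $\varphi(b)=P(U,b)$ and $C(b)=U$, and return to Step 2.
> 4. Output $U$, the witness sets, and $\theta=\max_{a\in A\setminus U}\varphi(a)$, with $\theta=0$ if $U=A$.

**Lemma 1.** *Algorithm 1 makes at most $dK^d$ updates, and at most $K/\kappa$ if $\kappa>0$. Its output satisfies $a\in C(a)\subseteq A$ for all $a\in A$, and*

$$
P(C(a),a)\le\theta\quad\forall a\in A\setminus U,\qquad\qquad P(U,b)\ge\theta-\kappa\quad\forall b\in U. \tag{4}
$$

*Proof.* Priorities only decrease, so each pair $(U,b)$ causes at most one update. Each update also lowers a priority in $[0,1]$ by more than $\kappa$. This proves both bounds on the number of updates.

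The relations $a\in C(a)\subseteq A$ and $\varphi(a)=P(C(a),a)$ hold throughout, which gives the first part of (4). At termination, every $b\in U$ has $P(U,b)\ge\varphi(b)-\kappa\ge\theta-\kappa$. ∎

> **Algorithm 2. Gated Shortlist** (input: $d$, $\varepsilon$, and a local predictor)
>
> In each round, run Algorithm 1 with $\kappa=\delta\tau$.
>
> * **If $\theta\ge\tau$, explore.** Draw $a_t$ from $q=(1-\delta\theta)P(U,\cdot)+\delta\theta\,\mathrm{Unif}(A)$. Set
> $$g=\frac{\ell(a_t)}{q(a_t)}\,\mathbf 1_{U,a_t}\ \text{ if }a_t\in U,\qquad\quad g=-\frac{r(a_t)}{q(a_t)}\,\mathbf 1_{C(a_t),a_t}\ \text{ otherwise}.$$
> * **If $\theta<\tau$, stay on the shortlist.** Let $H=\{b\in U:P(U,b)\ge\delta/d\}$, and let $q$ be $P(U,\cdot)$ conditioned on $H$. Draw $a_t$ from $q$. Set
> $$g=\frac{\ell(a_t)}{q(a_t)}\Bigl(\mathbf 1_{U,a_t}-\sum_{a\in A\setminus U}\mathbf 1_{C(a),a}\Bigr).$$
>
> Send $g$ to the predictor.

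The policy uses only the observed loss $\ell(a_t)$, and takes neither $Z$ nor $T$ as an input. The next lemma is the main step in its analysis. Let $\mathbb E_t$ denote expectation over $a_t$, given the past and $(A_t,\ell_t)$, and let $u=\mathbb E_t[\ell(a_t)]$.

**Lemma 2.** *Under Assumption 1 with $Z<d$, every round and every ranking $\pi$ satisfy*

* *(a)* $\ \mathbb E_t\langle g,e^\pi\rangle\le\ell(\pi(A))$,
* *(b)* $\ \mathbb E_t\langle g,P\rangle\ge(1-Z/d-4\delta)\,u$,
* *(c)* $\ \mathbb E_t\bigl[\|g\|_1+\|g\|_1^2\bigr]\le Vu$.

*In rounds with $\theta<\tau$, Assumption 1 is not needed, and (b) holds with the factor $1-2\delta$.*

*Proof.* Let $a^*=\pi(A)$. By (1), $a^*=\pi(U)$ if $a^*\in U$, and $a^*=\pi(C(a^*))$ in all cases.

**Case 1: $\theta\ge\tau$.** Here $U\ne A$, so $|U|=d$. Since $q$ has full support on $A$,

$$
\mathbb E_t[g]=\bar g:=\sum_{b\in U}\ell(b)\,\mathbf 1_{U,b}-\sum_{a\in A\setminus U}r(a)\,\mathbf 1_{C(a),a}. \tag{5}
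$$

If $a^*\in U$, then $\langle\bar g,e^\pi\rangle\le\ell(a^*)$. Otherwise, $\langle\bar g,e^\pi\rangle\le1-r(a^*)=\ell(a^*)$. This proves (a).

Let $\lambda=\sum_{b\in U}P(U,b)\ell(b)$ and $z=\sum_{a\in A\setminus U}r(a)\in[0,Z]$. Assumption 1 gives $\sum_{b\in U}\ell(b)\ge d-Z+z$. Since $\kappa\le\delta\theta$, (4) yields

$$
\lambda\ge(1-\delta)\,\theta\,(d-Z+z),\qquad\qquad \langle\bar g,P\rangle\ge\lambda-\theta z. \tag{6}
$$

The function $z/(d-Z+z)$ is increasing and equals $Z/d$ at $z=Z$. Therefore,

$$
\theta z\le\frac{Z}{(1-\delta)d}\,\lambda\le\Bigl(\frac Zd+2\delta\Bigr)\lambda .
$$

Next, $d-Z\ge1$ and (6) imply

$$
u\ge(1-\delta)\lambda\ge(1-\delta)^2\theta\ge\theta/2. \tag{7}
$$

Hence $u\le\lambda+\delta\theta\le\lambda+2\delta u$. Since $1-Z/d-2\delta>0$, we obtain

$$
\langle\bar g,P\rangle\ge(1-Z/d-2\delta)(1-2\delta)\,u\ge(1-Z/d-4\delta)\,u,
$$

which is (b).

Finally, $\|g\|_1\le1/q(a_t)$, and $q(a)\ge\delta\theta/K$ for all $a\in A$. Using (7),

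$$
\mathbb E_t\bigl[\|g\|_1+\|g\|_1^2\bigr]\le\sum_{a\in A}\frac2{q(a)}\le\frac{2K^2}{\delta\theta}\le\frac{4K^2}{\delta\theta^2}\,u\le\frac{4K^2}{\delta\tau^2}\,u=Vu .
$$

**Case 2: $\theta<\tau$.** The set $H$ has probability at least $1-\delta$ under $P(U,\cdot)$. Thus $P(U,a_t)\ge(1-\delta)q(a_t)$ and $q(a_t)\ge\delta/d$. Write

$$
x=\frac{\ell(a_t)}{q(a_t)}\le\frac d\delta\,\ell(a_t).
$$

If $a^*\in U$, then $\langle g,e^\pi\rangle\le x\,\mathbb I(a_t=a^*)$, whose expectation is at most $\ell(a^*)$. If $a^*\notin U$, then $\langle g,e^\pi\rangle\le x-x=0$. This proves (a).

By (4) and the choice of $\tau$,

$$
\langle g,P\rangle\ge x\,P(U,a_t)-xK\tau\ge(1-\delta)\ell(a_t)-\delta\ell(a_t),
$$

which proves (b) with the factor $1-2\delta$.

Lastly, $\|g\|_1\le Kx$. Hence $\|g\|_1+\|g\|_1^2\le2(Kd/\delta)^2\ell(a_t)\le V\ell(a_t)$, which proves (c). ∎

**Proposition 1.** *Under Assumption 1 with $Z<d$, Algorithm 2 with a predictor of overhead $B$ is $\bigl((1+\varepsilon)\frac d{d-Z},\,2dB\bigr)$-approximate.*

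*Proof.* Take expectations in (3), apply Lemma 2, and use $\eta V=\delta$. This gives

$$
(1-Z/d-5\delta)\,\mathbb E[L]\le\mathbb E[L_\pi]+B .
$$

Since $1-Z/d\ge1/d$ and $5\delta=\varepsilon/(2d)$, the coefficient on the left is at least

$$
(1-Z/d)(1-\varepsilon/2)\ge\frac{1-Z/d}{1+\varepsilon}\ge\frac1{2d}.
$$

Dividing by the coefficient proves the proposition. ∎

### 3.3 Instantiation: The Tabular Predictor

The simplest predictor keeps a separate distribution for each $U\in\mathcal U$, initially uniform. After round $t$, it replaces $P_t(U,\cdot)$ by the Euclidean projection of $P_t(U,\cdot)-\eta g_t(U,\cdot)$ onto the simplex. Only distributions that have been updated need to be stored.

**Theorem 1.** *Under Assumption 1 with $Z<d$, Algorithm 2 with the tabular predictor satisfies, for every ranking $\pi$,*

$$
\mathbb E[L]\le(1+\varepsilon)\frac d{d-Z}\,\mathbb E[L_\pi]+O\!\left(\frac{N^dK^4d^9}{\varepsilon^6}\right).
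$$

*It uses bandit feedback and $\mathrm{poly}(K,d,1/\varepsilon)$ time per round. In particular, there is a $(1+\varepsilon,\,N^{O(Z/\varepsilon)})$-approximate bandit policy for $Z$-sparse instances.*

*Proof.* Projection does not increase the distance to $e^\pi$, so

$$
\|P_{t+1}-e^\pi\|_2^2\le\|P_t-e^\pi\|_2^2-2\eta\langle g_t,P_t-e^\pi\rangle+\eta^2\|g_t\|_2^2 .
$$

Also, $\|P_1-e^\pi\|_2^2\le|\mathcal U|\le N^d$. Summing over $t$ gives (3) with $B=N^d/(2\eta)$. Proposition 1 and (2) now give the loss bound.

By Lemma 1, a round needs at most $K/\kappa+1$ predictions. The vector $g_t$ has at most $K$ nonzero entries, so at most $K$ distributions are updated. This gives the running time.

For the last statement, run the policy with accuracy $\varepsilon/3$ and $d=Z+\lceil3Z/\varepsilon\rceil$. The ratio is then at most $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

### 3.4 Instantiation: The Low-degree Predictor

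The tabular predictor learns each set from scratch. However, $e^\pi(U,a)$ is the conjunction of the $|U|-1$ statements "$a$ precedes $b$", and a conjunction has a low-degree approximation. We use the following consequence of the small-error search algorithm of Buhrman et al. (1999).

**Fact 1.** *There is an absolute constant $c$ such that, for every $m\ge1$ and $\zeta\in(0,1/3]$, some real polynomial of degree at most $\min\{m,\,c\sqrt{m\log(1/\zeta)}\}$ is within $\zeta$ of the AND function at every point of $\{0,1\}^m$.*

Predictions for sets of size $d$ can therefore be expressed through parameters attached to much smaller sets. The resulting predictor is described in Section EC.1, where we prove the following claim.

**Claim 1.** *For some $s=O\bigl(\sqrt{d\log(Kd/\varepsilon)}\bigr)$, there is a local predictor with overhead $4(4d)^sN^{s+1}/\eta$. Each prediction, and the processing of each nonzero feedback entry, takes $d^{O(s)}$ time.*

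**Theorem 2.** *Under Assumption 1 with $Z\le K$, let $s=\sqrt{(Z/\varepsilon)\log(K/\varepsilon)}$. There is a $\bigl(1+\varepsilon,\,(N/\varepsilon)^{O(s)}\bigr)$-approximate bandit policy that takes $(K/\varepsilon)^{O(s)}$ time per round.*

*Proof.* Apply Proposition 1 and Lemma 1 with the predictor of Claim 1, accuracy $\varepsilon/3$, and $d=Z+\lceil3Z/\varepsilon\rceil$. Then $d=O(K/\varepsilon)$, and both $1/\eta$ and $1/\kappa$ are polynomial in $K/\varepsilon$. ∎

**Lower Bound.** Both schemes have an additive term exponential in a power of $1/\varepsilon$. The next theorem shows that removing this dependence would have strong consequences. Its proof, in Section EC.2, adapts the reduction of Kanade and Steinke (2014) to instances with one zero-loss action.

**Theorem 3.** *Suppose that, given $N$ and $\varepsilon$, a full-information policy is $(1+\varepsilon,F(N,\varepsilon))$-approximate on oblivious binary instances with exactly one zero-loss action per round. Suppose also that its first $T$ rounds take $\mathrm{poly}(N,T,F(N,\varepsilon))$ time. Then disjunctions over $\{0,1\}^n$ can be agnostically learned to excess error $\gamma$ in time*

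$$
\mathrm{poly}\Bigl(n,\ 1/\gamma,\ F\bigl(2n+1,\ \gamma/(4n+4)\bigr)\Bigr).
$$

Thus $F=\mathrm{poly}(N,1/\varepsilon)$ would give a polynomial-time agnostic learner for disjunctions, and hence a polynomial-time PAC learner for DNF (Kearns et al. 1994). Even $F=N^{O(\varepsilon^{-c})}$ with $c<1/3$ would improve, for constant $\gamma$, on the $2^{\tilde O(n^{1/3})}$-time learner of Diakonikolas et al. (2025). Theorem 2 attains $c=1/2$ up to logarithmic factors in the exponent.

## 4. Refinements for Other Feedback and Loss Settings

### 4.1 Full Information

With full information, no exploration is needed, and the additive term no longer depends on $K$.

> **Algorithm 3. Full-information Shortlist**
>
> Let $\mu=\varepsilon/(4d)$ and $P_t(U,a)\propto\exp\bigl(-\mu\sum_{t'<t}\bar g_{t'}(U,a)\bigr)$. In each round, run Algorithm 1 with $\kappa=0$, draw $a_t$ from $P_t(U,\cdot)$, and compute $\bar g_t$ by (5).

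**Theorem 4.** *Under Assumption 1 with $Z<d$, Algorithm 3 is $\bigl((1+\varepsilon)\frac d{d-Z},\ 8d^2N^d\ln d/\varepsilon\bigr)$-approximate and takes $K^{O(d)}$ time per round.*

*Proof.* Let $u_t$ be the conditional expected loss, and let $\Gamma_t=\sum_{a\in A_t\setminus U}r_t(a)P_t(C(a),a)$. With $\kappa=0$, the argument for (6) gives $\Gamma_t\le(Z/d)u_t$. This also holds when $U=A_t$, since then $\Gamma_t=0$. As in Lemma 2(a), $\langle\bar g_t,e^\pi\rangle\le\ell_t(\pi(A_t))$.

The terms of (5) occupy distinct coordinates and lie in $[-1,1]$. Therefore,

$$
\langle\bar g_t,P_t\rangle\ge(1-Z/d)u_t,\qquad\quad \sum_{U',a}P_t(U',a)\,\bar g_t(U',a)^2\le u_t+\Gamma_t\le2u_t .
$$

Apply the standard exponential-weights inequality, which follows from $e^{-x}\le1-x+x^2$ for $|x|\le1$, to each set in $\mathcal U$. Summing over the sets gives

$$
\sum_t\langle\bar g_t,P_t-e^\pi\rangle\le\frac{N^d\ln d}\mu+2\mu\sum_tu_t .
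$$

Hence $(1-Z/d-2\mu)\,\mathbb E[L]\le\mathbb E[L_\pi]+N^d\ln d/\mu$. Since $2\mu=\varepsilon/(2d)$, we conclude as in Proposition 1. The running time follows from Lemma 1. ∎

### 4.2 Unrestricted Losses

Without Assumption 1, the credits of excluded actions may be as large as the learner's loss. We therefore change the priority rule and shortlist the available actions that have been charged the least. The Level algorithm of Emamjomeh-Zadeh et al. (2021) obtains ratio $N$ by charging a single least-charged action. We show that each loss can be charged to $d$ actions at once.

Let $2\le d\le N$. A *local learner* for a set $U\in\mathcal U$ is Algorithm 2 with the tabular predictor, run with $K$ replaced by $d$ and with available set always equal to $U$. It always has $\theta=0$ and updates only one distribution, so its overhead is $B_0=2d^6/\delta^6$. By the last statement of Lemma 2, for arbitrary losses and every $b\in U$,

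$$
(1-3\delta)\,\mathbb E\Bigl[\sum_t\ell_t(a_t)\Bigr]\le\mathbb E\Bigl[\sum_t\ell_t(b)\Bigr]+B_0. \tag{8}
$$

The sums run over the rounds in which this learner is called. Since Lemma 2 holds conditionally in each round, the decision to call it may depend on the past and on $A_t$. Set $B_1=N^dB_0$ and $W=4NB_1/\delta$.

> **Algorithm 4. Least-Charged Shortlist**
>
> Start with charges $c(a)=0$ for all $a\in[N]$, and repeat the following phase.
>
> 1. Restart all local learners, and record the current charges as $c_0$.
> 2. In each round, let $U$ consist of the $\min\{d,|A_t|\}$ available actions with smallest $c_0$, and call the local learner for $U$. If $|U|=d$, add the observed loss to $c(b)$ for every $b\in U$.
> 3. End the phase as soon as its total loss reaches $W$.

**Theorem 5.** *For arbitrary losses in $[0,1]$ and $2\le d\le N$, Algorithm 4 is $\bigl((1+\varepsilon)N/d,\ N^{d+3}\,\mathrm{poly}(d,1/\varepsilon)\bigr)$-approximate. It uses bandit feedback and $\mathrm{poly}(N,1/\varepsilon)$ time per round.*

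*Proof.* The running time is immediate, since local learners can be created when they are first called.

Fix $\pi$. Call a round *full* if $|U|=d$, and *short* otherwise. Split the losses accordingly as $L=L^{\rm f}+L^{\rm s}$ and $L_\pi=L_\pi^{\rm f}+L_\pi^{\rm s}$. An action $a$ is a *record* of a phase if $c_0(a)>c_0(b)$ for every $b$ that precedes $a$ in $\pi$. Let $X$ be the learner's total loss in full rounds whose shortlist contains a record of the current phase. Let $Q\le1+L/W$ be the number of phases.

**Step I: Rounds whose shortlist contains the benchmark's action.** Suppose that $U$ contains a record $a$. Then $\pi(A_t)$ either equals $a$, or precedes $a$ and so has strictly smaller $c_0$. In both cases $\pi(A_t)\in U$, and hence $\pi(A_t)=\pi(U)$. The same identity holds in short rounds, where $U=A_t$.

The records are determined at the start of a phase. We may therefore condition on the history at that time and sum (8), with $b=\pi(U)$, over the relevant sets $U$. Summing over phases, with $\rho=1/(1-3\delta)\le2$, gives

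$$
\mathbb E[X]\le\rho\,\mathbb E[L_\pi^{\rm f}+B_1Q],\qquad\quad \mathbb E[L^{\rm s}]\le\rho\,\mathbb E[L_\pi^{\rm s}+B_1Q]. \tag{9}
$$

**Step II: Bounding the charges.** Let $\mathrm{pos}(a)\in[N]$ be the position of $a$ in $\pi$, and define

$$
\Psi=\max_a\,\bigl\{c(a)-2W\,\mathrm{pos}(a)\bigr\}.
$$

Consider one phase. The charge of a record increases by at most that phase's contribution to $X$. If $a$ is not a record, some $b$ preceding it has $c_0(b)\ge c_0(a)$. The phase has total loss at most $W+1\le2W$, so at its end

$$
c(a)-2W\,\mathrm{pos}(a)\le c_0(b)-2W\,\mathrm{pos}(b).
$$

Thus $\Psi$ increases by at most the phase's contribution to $X$. Initially $\Psi\le0$, so every final charge is at most $X+2WN$. The final charges sum to $dL^{\rm f}$, and therefore

$$
L^{\rm f}\le\frac Nd\,(X+2WN). \tag{10}
$$

**Step III: Combining the bounds.** By (9), (10), and $N/d\ge1$,

$$
\mathbb E[L]\le\frac Nd\Bigl(\rho\,\mathbb E[L_\pi]+4B_1+2WN\Bigr)+\frac{4NB_1}{W}\,\mathbb E[L].
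$$

The last coefficient equals $\delta$, and $\rho/(1-\delta)\le1/(1-4\delta)\le1+\varepsilon$. After rearranging, the additive term is $O(N^2W)=N^{d+3}\,\mathrm{poly}(d,1/\varepsilon)$. ∎

## 5. Conclusion

When each round has boundedly many good actions, an efficient bandit policy can come within any fixed factor $1+\varepsilon$ of the best ranking, with an additive term independent of the horizon. It needs only predictions about small sets of actions, and these need not be consistent with one another.

Two questions remain. For unrestricted losses, is ratio $\mathrm{poly}(K)$, or even $N^{1-\Omega(1)}$, achievable with polynomial time and a polynomial additive term? For sparse instances, can the square-root dependence on $Z/\varepsilon$ in the exponent of Theorem 2 be reduced?

## Electronic Companion: Omitted Proofs

### EC.1 Proof of Claim 1

**Step I: A shared linear representation.** Let $\zeta=\eta/(2\sqrt d)$ and $s=\lceil c\sqrt{d\log(1/\zeta)}\rceil$. By (2), $s$ has the stated order.

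For each $1\le m\le d-1$, take the polynomial of Fact 1, make it multilinear, and average it over permutations of the variables. The result has the form

$$
p_m(x)=\sum_{J\subseteq[m],\,|J|\le s}c_{m,|J|}\prod_{j\in J}x_j ,
$$

and is still within $\zeta$ of AND. Such coefficients can be found by a linear program with $O(d)$ variables and constraints. Since $|p_m|\le2$ on the cube, Möbius inversion gives $|c_{m,k}|\le2^{k+1}$. Set $p_0=1$.

The predictor keeps a vector $w$ indexed by pairs $(S,a)$ with $a\in S\subseteq[N]$ and $|S|\le s+1$. For $U\in\mathcal U$, define a linear map $M_U$ by

$$
(M_Uw)(a)=\sum_{S:\ a\in S\subseteq U,\ |S|\le s+1}c_{|U|-1,|S|-1}\;w(S,a),\qquad a\in U .
$$

Its rows have disjoint supports, each of size at most $d^s$. Its squared operator norm is therefore at most $\Lambda=4(4d)^s$.

Let $w^\pi(S,a)=\prod_{b\in S\setminus\{a\}}\mathbb I(a\text{ precedes }b\text{ in }\pi)$. Exactly one element of each $S$ contributes a one. Moreover, $(M_Uw^\pi)(a)$ equals $p_{|U|-1}$ evaluated at the indicators $\mathbb I(a\text{ precedes }b)$ for $b\in U\setminus\{a\}$. Hence

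$$
\|w^\pi\|_2^2\le N^{s+1},\qquad\qquad \|M_Uw^\pi-e^\pi(U,\cdot)\|_2\le\zeta\sqrt d=\eta/2. \tag{11}
$$

**Step II: The predictor.** Start from $w_1=0$ and store only the coordinates that have been updated. Let $f_{t,U}=M_Uw_t$, and let $P_t(U,\cdot)$ be its Euclidean projection onto the simplex. Let $v_{t,U}$ be the unit vector in the direction $f_{t,U}-P_t(U,\cdot)$, or zero if this difference vanishes. On receiving $g_t$, set

$$
\tilde g_{t,U}=g_t(U,\cdot)+\|g_t(U,\cdot)\|_2\,v_{t,U},\qquad h_t=\sum_UM_U^\top\tilde g_{t,U},\qquad w_{t+1}=w_t-\frac\eta{2\Lambda}\,h_t .
$$

Only sets with $g_t(U,\cdot)\ne0$ contribute, which gives the stated running time. Note also that $\sum_U\|\tilde g_{t,U}\|_2\le2\|g_t\|_1$.

**Step III: The overhead.** Fix $t$ and $U$, suppress these indices, and write $e=e^\pi(U,\cdot)$. Then

$$
\langle\tilde g,f-e\rangle-\langle g,P-e\rangle=\bigl(\langle g,f-P\rangle+\|g\|_2\|f-P\|_2\bigr)+\|g\|_2\langle v,P-e\rangle\ge0 .
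$$

The first term is nonnegative by the Cauchy–Schwarz inequality. The second is nonnegative because $P$ is the projection of $f$ onto a convex set that contains $e$. Summing over $U$ and using (11),

$$
\langle g_t,P_t-e^\pi\rangle\le\langle h_t,w_t-w^\pi\rangle+\eta\|g_t\|_1 .
$$

We have $\|h_t\|_2^2\le4\Lambda\|g_t\|_1^2$. Telescoping $\|w_t-w^\pi\|_2^2$ as in Theorem 1 therefore gives

$$
\sum_t\langle h_t,w_t-w^\pi\rangle\le\frac{\Lambda N^{s+1}}\eta+\eta\sum_t\|g_t\|_1^2 .
$$

The last two displays prove (3) with $B=\Lambda N^{s+1}/\eta$. ∎

### EC.2 Proof of Theorem 3

Let $\mathcal D$ be a distribution on $\{0,1\}^n\times\{0,1\}$, let $\mathrm{opt}$ be the least error of a disjunction under $\mathcal D$, and let $\gamma\in(0,1)$.

Create $N=2n+1$ actions. Each literal is an action that predicts $1$, and one default action predicts $0$. For an input $x$, let $A(x)$ consist of the default action and the $n$ literals that $x$ satisfies, so that $K=n+1$. A disjunction is computed by the ranking that lists its literals first and the default action next. Let $\pi$ represent an optimal disjunction.

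Given $(x,y)\sim\mathcal D$, let $\sigma(a)\in\{0,1\}$ indicate whether $a\in A(x)$ predicts $y$. Draw one action from the distribution

$$
p(a)=\frac{\sigma(a)}K+\frac1K\Bigl(1-\frac1K\sum_{b\in A(x)}\sigma(b)\Bigr).
$$

Give this action loss zero, and give the other available actions loss one. Repeating the construction independently defines an oblivious instance with exactly one zero-loss action per round.

Let $h_t$ be the classifier obtained by fixing the policy's state before round $t$, together with its random choices in that round. On input $x$, it outputs the prediction of the action that the policy would select from $A(x)$. The second term of $p(a)$ does not depend on $a$, so

$$
\mathbb E\bigl[\ell_t(a_t)-\ell_t(\pi(A_t))\bigr]=\frac{\mathbb E[\mathrm{err}(h_t)]-\mathrm{opt}}K .
$$

Take $\varepsilon=\gamma/(4K)$, $F=F(N,\varepsilon)$, and $T=\lceil4KF/\gamma\rceil$. Since $L_\pi\le T$, the policy's guarantee gives $\mathbb E[L-L_\pi]\le\varepsilon T+F$. For a uniformly random $t\in[T]$, it follows that

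$$
\mathbb E[\mathrm{err}(h_t)]\le\mathrm{opt}+K(\varepsilon+F/T)\le\mathrm{opt}+\gamma/2 .
$$

By Markov's inequality, $\mathrm{err}(h_t)\le\mathrm{opt}+3\gamma/4$ with probability at least $\gamma/8$. Repeat the procedure $O(1/\gamma)$ times, estimate the errors of the resulting classifiers to within $\gamma/8$ on fresh samples, and return the best one. With probability at least $2/3$, its error is at most $\mathrm{opt}+\gamma$. The total time is $\mathrm{poly}(n,1/\gamma,F)$. ∎
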